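\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Stability for Decentralized Event-Triggering with Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the semi-global stability theorem of Tallapragada and Chopra for decentralized event-triggering. The theorem concerns locally Lipschitz control systems that are input-to-state stable with respect to measurement errors. The thresholds, dwell times and region of attraction are the original ones. The proof applies one linear differential inequality along the decentralized trajectory. It uses no auxiliary centralized scheme, no derivative of an error-to-state ratio and no comparison lemma. When a dwell period is already in progress at the initial time, the stored sample must satisfy a compatibility condition. This condition is tacit in the original proof, and an example shows that the theorem is false without it. For linear time invariant systems the condition is shown to be unnecessary.
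\end{abstract}

\section{Introduction}

In event-triggered control, a measurement is sent to the controller when its previous value has become too inaccurate. The standard rule \cite{tabuada} compares the measurement error with the norm of the state. A sensor that sees only one coordinate cannot evaluate this rule. If it uses its own coordinate in place of the state, its transmissions may accumulate when that coordinate approaches zero. The schemes of \cite{mazotabuada,mazocao} obtain asymptotic stability with distributed sensors by letting the controller send messages back to them.

Tallapragada and Chopra \cite{tc} showed that such messages are not needed. Each sensor waits for a precomputed dwell time after transmitting, and then applies a purely local test. Their main result \cite[Theorem~2]{tc} states that, for a locally Lipschitz system that is Input-to-State Stable (ISS) with respect to measurement errors, this rule gives asymptotic stability on a prescribed sub-level set of the Lyapunov function.

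The contribution of this paper is a simpler proof of that theorem, with the same constants. If $e_i$ is the error of sensor $i$ and $s$ is its latest transmission time, we follow the margin
\begin{equation*}
m(t)=\phi_i(t-s)|x(t)|-|e_i(t)|,
\end{equation*}
where $\phi_i$ is the function that defines the dwell time. As long as the state is in the sub-level set and all errors are within their tolerances, $\dot m\geq\beta(t)m$ for a continuous function $\beta$, so $m$ cannot become negative. No sensor can therefore be the first to exceed its tolerance, and the Lyapunov function decreases.

One point in the statement needs care. In \cite{tc} the first samples may be taken before time $0$, and the proof takes their errors to be within tolerance during the first dwell period. Some such hypothesis is unavoidable, since otherwise solutions can escape in finite time (Section~\ref{sec:escape}). We state it as (A3), in a form that covers every trajectory for which the error bound asserted in that proof is true. It is vacuous if each sensor either transmits at time $0$ or starts with an expired timer. For Linear Time Invariant (LTI) systems we remove it altogether.

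In the literature, the only proof of the theorem that we know is the original one, which proceeds as follows. The ratio $|e_i|/|x|$ is differentiated, as in \cite{tabuada}, and compared with the solution of a Riccati equation. This yields a theorem on an auxiliary centralized scheme. The centralized trigger is then rewritten with an explicit dwell time, and its error bound is transferred to the decentralized scheme. None of these steps appears here. We do take from \cite{tc} the design itself, the estimate of the full error by $W_i|x|+|e_i|$ below, and the standard concluding Lyapunov argument.

The ingredients of our argument also have precedents. Timer-dependent weights that solve a Riccati equation are used inside Lyapunov functions in \cite{ntc}, and for event-triggering with dwell times in \cite{abdelrahim,dolk}. An exponential weight plays this role for linear systems in \cite{forni}. Those results have different hypotheses and dwell times. Keeping a function non-negative through a differential inequality is the principle behind barrier functions \cite{ames}, which are applied to event-triggering in \cite{ong}.

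Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:lti} treats LTI systems, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conc} concludes. The proof of the main theorem uses nothing after Section~\ref{sec:main}.

\section{Problem Setup}
\label{sec:setup}

The plant $\dot x=f(x,u)$, $x\in\mathbb{R}^n$, is driven by a feedback law $k$ evaluated at stored measurements. Sensor $i$ transmits the scalar $x_i$ at times $t_0^i<t_1^i<\cdots$, and its error is
\begin{equation*}
e_i(t)=x_i(t_j^i)-x_i(t),\qquad t\in[t_j^i,t_{j+1}^i).
\end{equation*}
With $e=[e_1,\ldots,e_n]^T$, the closed loop for $t\geq0$ is
\begin{equation}
\dot x=F(x,e)\triangleq f(x,k(x+e)). \label{eq:sys}
\end{equation}
Given thresholds $w_i>0$ and dwell times $T_i>0$, the transmission rule is
\begin{equation}
t_{j+1}^i=\min\{t\geq t_j^i+T_i: |x_i(t_j^i)-x_i(t)|\geq w_i|x_i(t)|\}, \label{eq:trig}
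\end{equation}
with $\min\emptyset=\infty$. Transmissions are numbered so that $t_0^i\leq0$ is the last one at or before time $0$. Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm.

We call sensor $i$ \emph{waiting} at time $t$ if $t\in[t_j^i,t_j^i+T_i)$ for some $j$. By \eqref{eq:trig},
\begin{equation}
|e_i|<w_i|x_i|\leq w_i|x|\quad\text{if sensor $i$ is not waiting.} \label{eq:free}
\end{equation}

A bounded time interval contains finitely many transmissions. Hence, for locally Lipschitz $f$, the solution is unique and can be continued as long as $x$ remains bounded. The state $x$ is continuous and piecewise $C^1$. The error $e$ is right-continuous, and its jumps only set components to zero.

\section{Decentralized Asynchronous Event-Triggering}
\label{sec:main}

This section recalls the design of \cite{tc} and proves that it is stabilizing.

\subsection{Assumptions and Design Parameters}

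The two assumptions on the system are those of \cite{tc}.

\medskip\noindent\textbf{(A1)} $F(0,0)=0$, and there are a smooth function $V$ and class $\mathcal{K}_\infty$ functions $\alpha_1,\alpha_2,\alpha,\gamma_1,\ldots,\gamma_n$ with $\alpha_1(|x|)\leq V(x)\leq\alpha_2(|x|)$ and
\begin{equation*}
\frac{\partial V}{\partial x}F(x,e)\leq-\alpha(|x|)\quad\text{if }\gamma_i(|e_i|)\leq|x|\text{ for all }i.
\end{equation*}

\noindent\textbf{(A2)} $f$, $k$ and all $\gamma_i$ are locally Lipschitz.
\medskip

Fix\footnote{The dwell times are defined in \cite[Lemma~2]{tc} for $c>0$. For $c=0$ the set $S$ is a point and places no constraint on the design constants.} $c>0$, and let $S=\{x:V(x)\leq c\}$ and $\mu=\max_{x\in S}|x|$. Let $M_i>0$ be any constants with
\begin{equation}
\gamma_i(r)\leq r/M_i,\qquad 0\leq r\leq\gamma_i^{-1}(\mu), \label{eq:M}
\end{equation}
choose $0<w_i\leq M_i$, and define the compact set
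\begin{equation*}
\mathcal{C}=\{(x,e):x\in S,\ |e_i|\leq w_i|x|\text{ for all }i\}.
\end{equation*}
For $x\in S$, putting $r=\gamma_i^{-1}(|x|)$ in \eqref{eq:M} gives $w_i|x|\leq\gamma_i^{-1}(|x|)$. So, by (A1),
\begin{equation}
\frac{\partial V}{\partial x}F(x,e)\leq-\alpha(|x|)\quad\text{on }\mathcal{C}. \label{eq:decay}
\end{equation}
Let $L,D,L_i,D_i$ be any non-negative constants such that, on $\mathcal{C}$,
\begin{equation}
|F|\leq L|x|+D|e|,\qquad |F_i|\leq L_i|x|+D_i|e|. \label{eq:growth}
\end{equation}
All these constants exist by (A1) and (A2). Those of \cite{tc} qualify, because they satisfy \eqref{eq:growth} on a set containing $\mathcal{C}$.

Put $W_i=(\sum_{j\neq i}w_j^2)^{1/2}$, and let $\phi_i$ solve
\begin{equation}
\dot\phi_i=L_i+L\phi_i+(D_i+D\phi_i)(W_i+\phi_i),\quad\phi_i(0)=0. \label{eq:phi}
\end{equation}
Then\footnote{If $L_i$ were zero, $x_i$ would be constant along all solutions of $\dot x=F(x,0)$ starting in $S$. But $S$ is a neighborhood of the origin, and these solutions tend to zero by (A1).} $\dot\phi_i\geq L_i>0$, and the dwell time $T_i>0$ is defined by
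\begin{equation}
\phi_i(T_i)=w_i. \label{eq:T}
\end{equation}
The right side of \eqref{eq:phi} is the quadratic with coefficients $L_i+D_iW_i$, $L+D_i+DW_i$ and $D$. Thus $T_i$ is exactly the dwell time of \cite[Eq.~(12)]{tc}.

The last assumption concerns only dwell periods that are already in progress at time $0$.

\medskip\noindent\textbf{(A3)} Each sensor with $-T_i<t_0^i<0$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] $|e_i(0)|\leq\phi_i(-t_0^i)|x(0)|$;
\item[(b)] $|e_i|\leq w_i|x|$ on $[0,t_0^i+T_i)$, as long as the solution exists.
\end{itemize}

\subsection{Asymptotic Stability}

The following lemma contains the one computation of the proof.

\begin{lemma}
\label{lem:margin}
Let $s$ be a transmission time of sensor $i$. Suppose that \eqref{eq:sys} holds and $(x,e)\in\mathcal{C}$ on an interval $[a,b]\subset[s,s+T_i)$. If
\begin{equation*}
m(t)\triangleq\phi_i(t-s)|x(t)|-|e_i(t)|
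\end{equation*}
is non-negative at $t=a$, then it is non-negative at $t=b$.
\end{lemma}

\begin{proof}
Write $\phi=\phi_i(t-s)$ and $\beta=D_i+D\phi\geq0$. On $[a,b]$ the function $m$ is Lipschitz, $\dot e_i=-\dot x_i$, and $|e|\leq W_i|x|+|e_i|$. By \eqref{eq:growth} and \eqref{eq:phi}, almost everywhere,
\begin{align}
\dot m&\geq\dot\phi|x|-\phi\,(L|x|+D|e|)-(L_i|x|+D_i|e|)\notag\\
&=\beta\big((W_i+\phi)|x|-|e|\big)\geq\beta m. \label{eq:key}
\end{align}
Hence $m(t)\exp(-\int_a^t\beta)$ is non-decreasing.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{tc}}]
\label{thm:main}
Assume (A1) and (A2). Let $c>0$ and $0<w_i\leq M_i$, and let $T_i$ be given by \eqref{eq:T}. Then every solution of \eqref{eq:sys}--\eqref{eq:trig} with $x(0)\in S$ that satisfies (A3) exists and lies in $\mathcal{C}$ for all $t\geq0$, and
\begin{equation}
|x(t)|\leq\alpha_1^{-1}\big(\alpha_2(|x(0)|)\big),\qquad\lim_{t\to\infty}x(t)=0. \label{eq:stab}
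\end{equation}
That is, the origin is asymptotically stable and its region of attraction contains $S$. Successive transmissions of sensor $i$ are at least $T_i>0$ apart.
\end{theorem}

\begin{proof}
The last claim is part of \eqref{eq:trig}. The solution starts in $\mathcal{C}$, by \eqref{eq:free}, by (A3), and because $e_i(0)=0$ if $t_0^i=0$. Let $t^*$ be the supremum of the times $t$ such that it exists and stays in $\mathcal{C}$ on $[0,t]$, and suppose $t^*<\infty$. The set $\mathcal{C}$ is compact and is preserved by transmissions, so the solution continues past $t^*$ and is in $\mathcal{C}$ at $t^*$. Moreover $x(t^*)\neq0$, since otherwise $e(t^*)=0$ and the system would rest at the origin forever.

We check that each inequality defining $\mathcal{C}$ persists for a short time after $t^*$. For $V\leq c$, this holds because $V(x(t))$ has a negative right derivative at $t^*$, by \eqref{eq:decay}. For a sensor that is still in its first dwell period and satisfies (A3)(b), it holds by hypothesis. For any other sensor $i$, right-continuity reduces the claim to
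\begin{equation*}
|e_i(t^*)|<w_i|x(t^*)|.
\end{equation*}
If the sensor is not waiting, this is \eqref{eq:free}. If it has been waiting since time $s$, apply Lemma~\ref{lem:margin} on $[\max\{s,0\},t^*]$. The margin starts at zero if $s\geq0$, and at a non-negative value by (A3)(a) if $s<0$. Since $t^*-s<T_i$, we get
\begin{equation*}
|e_i(t^*)|\leq\phi_i(t^*-s)|x(t^*)|<w_i|x(t^*)|.
\end{equation*}
So the solution stays in $\mathcal{C}$ beyond $t^*$, a contradiction.

Thus $t^*=\infty$, and \eqref{eq:decay} gives $\dot V\leq-\alpha(|x|)$ for all $t\geq0$. This proves the bound in \eqref{eq:stab}. If $V$ decreased to a limit $v>0$, then $\dot V\leq-\alpha(\alpha_2^{-1}(v))<0$ would hold forever, which is impossible. Hence $x(t)\to0$.
\end{proof}

\begin{remark}
Assumption (A3) loses nothing that the original argument provides. Alternative (b) is the case $j=0$ of the bound $|e_i|\leq w_i|x|$ on $[t_j^i,t_j^i+T_i]$ on which the proof of \cite[Theorem~2]{tc} rests. Indeed, by Theorem~\ref{thm:main}, a solution with $x(0)\in S$ stays in $\mathcal{C}$ if and only if (A3) holds. Alternative (a) can be checked at time $0$. By Lemma~\ref{lem:margin}, it is automatic if the loop was already running in $\mathcal{C}$ on $[t_0^i,0]$. If a timer has expired at time $0$, the stored value may be arbitrary, since it either satisfies \eqref{eq:free} or is replaced at once.
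\end{remark}

\begin{remark}
The ratio estimate \cite[Lemma~2]{tc} assumes $|e_j|\leq w_j|x|$ for all sensors and all times. The centralized scheme enforces this, but for the decentralized scheme it is the property to be proved. A continuation argument such as the one with $t^*$ is therefore needed on the original route as well, where it is left implicit.
\end{remark}

\section{Linear Time Invariant Systems}
\label{sec:lti}

Now let $F(x,e)=(A+BK)x+BKe$ with $A+BK$ Hurwitz. Let $P$ and $Q$ be symmetric positive definite matrices with $P(A+BK)+(A+BK)^TP=-Q$, and let $Q_m$ be the least eigenvalue of $Q$. Write $r_i(\cdot)$ and $c_i(\cdot)$ for the $i$th row and column of a matrix. The bounds \eqref{eq:growth} hold everywhere with
\begin{align*}
L&=|A+BK|, & D&=|BK|,\\
L_i&=|r_i(A+BK)|, & D_i&=|r_i(BK)|.
\end{align*}
Take $\sigma\in(0,1)$ and thresholds $w_i>0$ with
\begin{equation}
\sum_{i=1}^n w_i|c_i(2PBK)|\leq\sigma Q_m. \label{eq:wlin}
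\end{equation}
This includes the design of \cite[Theorem~4]{tc}. Adding a decaying term to $|x|$ in the margin, with no change to the triggers, removes (A3).

\begin{theorem}
\label{thm:lti}
For this LTI system, let $w_i$ satisfy \eqref{eq:wlin}, let $T_i$ be given by \eqref{eq:T}, and fix the times $t_0^i\leq0$. There are $N,\lambda>0$ such that every solution of \eqref{eq:sys}--\eqref{eq:trig}, whether or not (A3) holds, satisfies
\begin{equation*}
|x(t)|+|e(t)|\leq N\exp(-\lambda t)\big(|x(0)|+|e(0)|\big),\quad t\geq0.
\end{equation*}
The constant $N$ may depend on the $t_0^i$, but $\lambda$ does not.
\end{theorem}

\begin{proof}
Solutions exist for all $t\geq0$ by linearity. Set
\begin{equation*}
\delta=|x(0)|+\sum_{i:\,-T_i<t_0^i<0}\frac{|e_i(0)|}{\phi_i(-t_0^i)}.
\end{equation*}
If $\delta=0$, then $x(0)=e(0)=0$ and the solution is zero. Otherwise $R(t)=|x(t)|+\delta\exp(-Lt)$ is positive, and almost everywhere
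\begin{equation*}
\dot R\geq-(LR+D|e|),\qquad|\dot x_i|\leq L_iR+D_i|e|.
\end{equation*}
So, while $|e_j|\leq w_jR$ for all $j$, the computation \eqref{eq:key} holds with $R$ in place of $|x|$. The margin $\phi_i(t-s)R-|e_i|$ of a waiting sensor is non-negative at $t=\max\{s,0\}$, by the choice of $\delta$.

The inequalities $|e_j|\leq w_jR$ hold at time $0$. If they hold up to a finite time $t^*$, then they hold at $t^*$, and they are strict there. For a waiting sensor this follows from its margin, and for the others from \eqref{eq:free}. They therefore persist, and hold for all $t\geq0$.

For $V=x^TPx$, \eqref{eq:wlin} and Young's inequality now give
\begin{align*}
\dot V&\leq-Q_m|x|^2+\sigma Q_m|x|R\\
&\leq-\tfrac12(1-\sigma)Q_m|x|^2+\kappa\delta^2\exp(-2Lt),
\end{align*}
where $\kappa=\sigma^2Q_m/(2(1-\sigma))$. Choose $0<\lambda<L$ with $4\lambda|P|\leq(1-\sigma)Q_m$. The first term in the last line is then at most $-2\lambda V$, and integration yields
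\begin{equation*}
V(x(t))\leq\exp(-2\lambda t)\Big(V(x(0))+\frac{\kappa\delta^2}{2(L-\lambda)}\Big).
\end{equation*}
The claim follows, since $|e_j|\leq w_jR$ and $\delta$ is at most a constant times $|x(0)|+|e(0)|$.
\end{proof}

\section{Examples}
\label{sec:examples}

Both examples are scalar and use $V=x^2/2$ and $\gamma_1(r)=2r$.

\subsection{Linear System Example}

This example shows that Lemma~\ref{lem:margin} is sharp. Let $f(x,u)=u$ and $k(y)=-y$, with $L=D=L_1=D_1=1$. Here $W_1=0$, so $\phi_1(t)=t/(1-t)$. From a transmission at time $0$ until the next one, $x(t)=(1-t)x(0)$ and $e(t)=tx(0)$. The margin thus vanishes throughout the dwell period. For $x(0)\neq0$, any dwell time longer than $T_1$ would violate $|e|\leq w_1|x|$.

\subsection{Nonlinear System Example}
\label{sec:escape}

This example shows that (A3) cannot be deleted from Theorem~\ref{thm:main}. Let $f(x,u)=x^3+u$ and $k(y)=-16y^3$. If $|e|\leq|x|/2$, then $x(x+e)^3\geq x^4/8$, and so $xF(x,e)\leq-x^4$. Hence (A1) and (A2) hold.

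Fix any $c>0$ and any admissible $w_1$ and $T_1$. Let the sensor transmit when $x=-b$, where $b=T_1^{-1/2}$, and let the closed loop run from that instant. During the dwell period $\dot x=x^3+16b^3$. The state increases through zero and reaches $+\infty$ after a time
\begin{equation*}
\int_{-b}^{\infty}\frac{\mathrm{d}x}{x^3+16b^3}\leq\Big(\frac{2}{15}+\frac12\Big)\frac{1}{b^2}<T_1,
\end{equation*}
where the integral has been split at $x=b$. Take as time $0$ the instant at which $x=0$. Then $t_0^1<0$ and $x(0)\in S$, yet the solution escapes before the sensor may transmit again. The conditions $x(0)\in S$ and $t_0^i\leq0$ alone are therefore insufficient.

\section{Conclusions}
\label{sec:conc}

The stability theorem of \cite{tc} for locally Lipschitz ISS systems follows from the linear inequality \eqref{eq:key}, a first-exit argument and the decrease of the Lyapunov function. The design constants are unchanged. The only hypothesis that had to be made explicit concerns samples whose dwell period straddles the initial time. It cannot be dropped for nonlinear systems, and it is unnecessary for LTI systems. The variant in \cite{tc} in which the controller updates the trigger parameters has not been considered here.

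\begin{thebibliography}{10}

\bibitem{tabuada}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{mazotabuada}
M.~Mazo~Jr. and P.~Tabuada, ``Decentralized event-triggered control over wireless sensor/actuator networks,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~10, 2011. arXiv:1004.0477.

\bibitem{mazocao}
M.~Mazo~Jr. and M.~Cao, ``Asynchronous decentralized event-triggered control,'' \emph{Automatica}, vol.~50, no.~12, 2014. arXiv:1206.6648.

\bibitem{tc}
P.~Tallapragada and N.~Chopra, ``Decentralized event-triggering for control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~12, 2014. Statements and numbering refer to arXiv:1302.4019.

\bibitem{ntc}
D.~Ne\v{s}i\'c, A.~R. Teel, and D.~Carnevale, ``Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~3, 2009.

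\bibitem{abdelrahim}
M.~Abdelrahim, R.~Postoyan, J.~Daafouz, and D.~Ne\v{s}i\'c, ``Stabilization of nonlinear systems using event-triggered output feedback controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, 2016. arXiv:1408.5738.

\bibitem{dolk}
V.~S. Dolk, D.~P. Borgers, and W.~P. M.~H. Heemels, ``Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal{L}_p$-gain performance and Zeno-freeness,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~1, 2017.

\bibitem{forni}
F.~Forni, S.~Galeani, D.~Ne\v{s}i\'c, and L.~Zaccarian, ``Event-triggered transmission for linear control over communication channels,'' \emph{Automatica}, vol.~50, no.~2, 2014. arXiv:1310.0932.

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

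\bibitem{ong}
P.~Ong and J.~Cort\'es, ``Performance-barrier-based event-triggered control with applications to network systems,'' arXiv:2108.12702, 2021.

\end{thebibliography}

\end{document}
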